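# Model Selection from History-Dependent Data: A Phase Transition at Condition Number Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Model selection in linear bandits asks which of $M$ feature maps, each of dimension $d$, generates the reward. If the actions are fixed in advance and $\log M=o(d)$, the required signal-to-noise ratio, measured through the minimum eigenvalue of the Gram matrix, is of order $\sqrt{d\log M}$. Kassraie et al. (2023) ask whether an eigenvalue bound also suffices for the data that a bandit algorithm collects on its own. We determine what such a bound is worth, and find that the answer depends on the condition number $K$ of the Gram matrix. For isotropic Gaussian coefficients, the required ratio is $\Theta(\sqrt{d\log M})$ if $K<3$, $\Theta(d^{3/4}\log^{1/4}M)$ if $K=3$, and $(1+o(1))\rho^\star(K)\,d$ if $K>3$, with an explicit constant $\rho^\star(K)$. Below the last threshold, there is a policy under which no selector does noticeably better than a random guess. For worst-case coefficients and an unknown policy, the loss begins at $K=1$, and we find its order for $K\le 3$.

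## 1 Introduction

A bandit learner that is unsure of its reward model must choose among the candidates using data collected while optimizing. Kassraie et al. (2023) study this task for $M$ linear models of dimension $d$. Their algorithm ALExp rests on a time-uniform confidence bound for the group Lasso. That bound is stated through the eigenvalues of the realized Gram matrix and has the same form as the offline bound.

To keep the eigenvalues large, ALExp plays exploratory actions at random. Its authors note that low-regret algorithms can have a growing minimum eigenvalue without forced exploration (Banerjee et al., 2023), and leave open whether this suffices for model selection. We study the statistical side of this question. Is an eigenvalue bound worth as much when the actions depend on past rewards as when they do not?

We show that it is, up to constants, exactly when the condition number is below three (Theorem 2 and Table 1). Above three, we construct a policy whose Gram matrix is always well conditioned, yet whose data say almost nothing about the true model (Theorem 3). This holds at signal levels that exceed the offline requirement by a factor of order $\sqrt{d/\log M}$. The construction is optimal, including its constant: once the signal is too strong for it, the marginal likelihood finds the true model under every policy (Theorem 4).

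*Table 1: Signal-to-noise ratio required for model selection, for $\log M=o(d)$.*

| Actions | Coefficients | Condition number | Threshold |
|---|---|---|---|
| Fixed in advance (classical) | Gaussian | any | $\Theta(\sqrt{d\log M})$ |
| History-dependent | Gaussian | $K<3$ | $\Theta(\sqrt{d\log M})$ |
| History-dependent | Gaussian | $K=3$ | $\Theta(d^{3/4}\log^{1/4}M)$ |
| History-dependent | Gaussian | $K>3$ | $(1+o(1))\rho^\star(K)\,d$ |
| History-dependent, policy unknown | worst case | $1\le K\le3$ | $\Theta(\sqrt{d\log M}+(K-1)^2d)$ |

## 2 Related Work

With a fixed design, a $d$-dimensional signal can be detected at a signal-to-noise ratio of order $\sqrt d$, well below the order $d$ needed to estimate it (Baraud, 2002; Ingster and Suslina, 2003). The same chi-square fluctuations produce the term $\sqrt{d\log M}$ in the group Lasso analysis of Lounici et al. (2011), and in its online version by Kassraie et al. (2023).

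History dependence is known to harm estimation. Lai and Wei (1982) show that least squares can be inconsistent although the minimum eigenvalue diverges. Khamaru et al. (2021) prove that the normalized squared error of any estimator of one coordinate can be of order $d\log n$; see also Lin et al. (2023). Lattimore (2023) and Chen et al. (2026) prove lower bounds for self-normalized martingales. These results impose no bound on the condition number. When it is bounded, the confidence sets of Abbasi-Yadkori et al. (2011) already give the offline Euclidean estimation rate up to constants. The loss that we find is therefore not visible in that rate.

Our construction borrows two ideas. Choosing actions that cancel a running prediction appears in Khamaru et al. (2021), the closest earlier work, and in Chen et al. (2026). Spending a matrix budget orthogonally to a moving vector, until a rank-one matrix remains, is the localization scheme that Eldan et al. (2022) use for Ising models. To our knowledge, the location of the remaining eigenvalue, the phase transition and the matching guarantees are new.

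## 3 Problem Setting

There are $M\ge2$ feature maps of dimension $d\ge2$. We identify an action with its concatenated feature vector $x_t\in\mathbb R^{Md}$, and allow any $x_t$ with $\|x_t\|\le1$. The reward is
$$y_t=x_t^\top\theta+\varepsilon_t,\qquad \varepsilon_t\sim\mathcal N(0,\sigma^2)\text{ i.i.d.},$$
where $\theta=(\theta_1,\dots,\theta_M)$ vanishes outside one block $j^\star$. A *policy* chooses $x_t$ from the history and an independent random seed. A *selector* uses the history to guess $j^\star$. Write $V_t=\sum_{s\le t}x_sx_s^\top$ and $S_t=\sum_{s\le t}x_sy_s$, with blocks $V_{t,ij}$ and $S_{t,j}$.

**Definition 1.** The data at round $t$ are *$(\Lambda,K)$-conditioned* if, for every pair of models, the corresponding $2d\times2d$ principal submatrix of $V_t$ has all its eigenvalues in $[\Lambda,K\Lambda]$.

Our upper bounds need only this pairwise condition. In our lower bounds, the entire spectrum of $V_t$ lies in $[\Lambda,K\Lambda]$.

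Except in Theorem 5, $j^\star$ is uniform and $\theta_{j^\star}\sim\mathcal N(0,\tau^2I_d)$. Define
$$\rho=\Lambda\tau^2/\sigma^2,\qquad \mathrm{SNR}=\Lambda\,\mathbb E\|\theta\|^2/\sigma^2=\rho d .$$
Call a policy *admissible* if its data are surely $(\Lambda,K)$-conditioned at its final round $n$. The threshold $\mathrm{SNR}^\star(d,M,K)$ is the smallest level above which every admissible policy has a selector with error probability at most $1/4$.

We rescale $x_t$ by $\Lambda^{-1/2}$, $y_t$ by $\sigma^{-1}$ and $\theta$ by $\Lambda^{1/2}/\sigma$. From now on the noise has variance $1$, the prior variance is $\rho$, the eigenvalue interval is $[1,K]$, and actions satisfy $\|x_t\|^2\le1/\Lambda$.

**The offline benchmark.** Suppose the actions do not depend on the rewards. Least squares on a pair of blocks containing $j^\star$ has Gaussian error with covariance at most $I$, and adding independent noise makes the covariance exactly $I$. By the Bhattacharyya bound, the wrong block then has the larger norm with probability at most $(1-\rho^2/(2+\rho)^2)^{d/2}$. A union bound shows that $\mathrm{SNR}\gtrsim\sqrt{d\log M}$ suffices when $\log M=o(d)$, for every $K$.

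## 4 Method

We begin with a heuristic for a single block and a weak signal. The posterior mean of $\theta$ is then nearly proportional to $S_{t-1}$. If we play a short action $x_t\perp S_{t-1}$, its predicted reward is zero whether or not the block is active. The reward therefore says almost nothing about which is the case.

One might expect this rule to leave the direction of $S_t$ unexplored. However, $S_t$ keeps turning, and each of its new components points in a direction that has already been explored. If we continue until all eigenvalues but one equal $K$, the last one turns out to be close to $K/3$. This is compatible with Definition 1 when $K>3$.

Algorithm 1 makes the rule precise. Its parameter $u$ plays the role of a prior variance, and we will also use negative values of $u$.

> **Algorithm 1** ZeroPred
>
> **Inputs:** cap $K\ge1$, nonzero $u\ge-1/(4K)$, step size $0<\eta\le\min\{1,1/\Lambda\}$.
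>
> **For** each block in turn, playing only in that block and writing $V,S$ for its statistics:
>
> &emsp;**While** $\operatorname{rank}(KI-V)\ge2$:
>
> &emsp;&emsp;Pick a unit vector $b\in\operatorname{range}(KI-V)$ orthogonal to $g=(I+uV)^{-1}S$.
>
> &emsp;&emsp;Play $\sqrt\alpha\,b$, for the largest $\alpha\le\eta$ such that $V+\alpha bb^\top\preceq KI$.
>
> **Repair:** in each block whose smallest eigenvalue is below $1$, play along its eigenvector until it equals $1$.

The vector $b$ is picked by any fixed measurable rule. Each pass of the loop either adds $\eta$ to $\operatorname{tr}V$ or lowers the rank of $KI-V$. Each loop thus ends within $dK/\eta+d$ rounds, and we pad every phase to a fixed length with zero actions. The final Gram matrix is block diagonal with spectrum in $[1,K]$, so ZeroPred is admissible.

For the matching upper bound we use the marginal likelihood. Let
$$f(z;S,V)=\tfrac z2\,S^\top(I+zV)^{-1}S-\tfrac12\log\det(I+zV).\tag{1}$$
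Under any policy, $\exp f(\rho;S_{t,j},V_{t,jj})$ is the likelihood ratio of model $j$ against $\theta=0$. We select
$$\hat\jmath_t=\arg\max_j f(\rho;S_{t,j},V_{t,jj}).\tag{2}$$
In the original units, this rule depends on $\tau$ and $\sigma$ but not on $\Lambda$, $K$ or the policy.

## 5 Main Results

The thresholds are governed by the sign of one integral. For $\rho>-1/K$, let
$$q(v)=(v-1)(K-v),\qquad \Psi(K,\rho)=\int_0^K\frac{q(v)}{(1+\rho v)^2}\,dv .$$
Note that $\Psi(K,0)=K^2(K-3)/6$. For $K>3$, the function $\Psi(K,\cdot)$ has a unique positive zero $\rho^\star(K)$ (Lemma 10). Evaluating the integral shows that it solves
$$(K+1+2/\rho)\log(1+K\rho)=K(2+\rho).$$
It behaves like $(K-3)/3$ as $K\downarrow3$ and like $\log K$ as $K\to\infty$.

**Theorem 2 (Phase Transition).** *Fix $K\ge1$, and let $d\to\infty$ with $M\ge2$ and $\log M=o(d)$. Then*
$$\mathrm{SNR}^\star(d,M,K)=\begin{cases}\Theta\big(\sqrt{d\log M}\big),&K<3,\\[2pt] \Theta\big(d^{3/4}\log^{1/4}M\big),&K=3,\\[2pt] (1+o(1))\,\rho^\star(K)\,d,&K>3,\end{cases}$$
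*where the implied constants depend only on $K$.*

Both sides of the boundary $\Psi=0$ have finite-sample statements.

**Theorem 3 (Impossibility).** *Suppose $\rho>0$ and $\Psi=\Psi(K,\rho)>0$. Run ZeroPred with $u=\rho$ and a small enough $\eta$. Then every selector, even one that knows the policy, is correct with probability at most*
$$\frac1M+3\exp\left(-\frac{d\rho^2\Psi^2}{10^4K^4(1+K\rho)^2}\right).$$

**Theorem 4 (Anytime Model Selection).** *Suppose $\rho>0$ and $\Psi=\Psi(K,\rho)<0$. Take any policy, and let $T\le\infty$ be the first round at which its data are $(\Lambda,K)$-conditioned. The selector (2) satisfies*
$$\mathbb P\big(\exists t\ge T:\ \hat\jmath_t\ne j^\star\big)\le3M\exp\left(-\frac{d\rho^2\Psi^2}{216K^4}\right).$$

The Lasso guarantee of Kassraie et al. (2023) has a different form: one procedure must work for every $\theta$ and every policy. Let $\mathrm{SNR}^{\rm wc}(d,M,K)$ be the infimum of the levels $a$ for which a single selector has error at most $1/4$, for every admissible policy and every fixed $\theta$ with $\|\theta\|^2\ge a$ in the rescaled units.

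**Theorem 5 (Worst-Case Coefficients).** *There is an absolute constant $C$ such that, for $1\le K\le3$ and $d\ge C\log M$,*
$$\mathrm{SNR}^{\rm wc}(d,M,K)=\Theta\big(\sqrt{d\log M}+(K-1)^2d\big),$$
*with absolute implied constants.*

### 5.1 Proof Sketch

Let $m=(K+1)/2$ and $r=(K-1)/2$. For any vector $h$,
$$h^\top q(V)h=\|rh\|^2-\|(V-mI)h\|^2,\tag{3}$$
and the spectrum of $V$ lies in $[1,K]$ exactly when $q(V)\succeq0$. If $h$ is a martingale and the actions are orthogonal to it, then $Vh$ is a martingale too. Both squared norms in (3) then concentrate around their quadratic variations. The difference of these quadratic variations is controlled by $\Psi$.

**Lower bound.** We take $h=g$ from Algorithm 1. When $\Psi>0$, the form (3) is positive with high probability. Since $q(K)=0$, the one remaining eigenvalue must exceed $1$, so no repair is needed (Lemma 6). Meanwhile the data carry almost no information (Lemma 7). At $K=3$ we take a slightly negative $u$, which raises the last eigenvalue and leaks $O(d\rho^2u^2)$ nats.

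**Upper bound.** We take $h$ to be the difference of the posterior means of two models. The models are hard to distinguish only if the actions are nearly orthogonal to $h$. When $\Psi<0$, this would make (3) negative, contradicting Definition 1. A trace inequality shows that correlating the two feature maps cannot help the policy (Lemma 9).

### 5.2 Discussion

**How far the Lasso guarantee can be improved.** Theorem 3 of Kassraie et al. (2023) states a confidence radius of order $\sigma C_{M,d}/(\kappa^2\sqrt t)$ at constant confidence. Here $\kappa$ is a restricted eigenvalue and $C_{M,d}^2\asymp\log M+\sqrt{d\log M}$. Conditioned data have $t\kappa^2\le K\Lambda$ and $t\ge Md\Lambda$. That radius therefore drops below $\|\theta\|$ only when the signal-to-noise ratio is at least of order $MdC_{M,d}^2/K^2$. By Theorem 2, the requirement can be lowered to the offline value $C_{M,d}^2$ if and only if $K<3$. By Theorem 5, a guarantee for every $\theta$ and every policy reaches this value only if $K-1=O((\log M/d)^{1/4})$.

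**Eigenvalues in place of forced exploration.** For fixed $K$, a large enough minimum eigenvalue does suffice for model selection. For $K>3$, it may have to be $\sqrt{d/\log M}$ times larger than one obtained by forced exploration. Requiring regret of order $\sigma d\sqrt n$ does not exclude our example. With $M=2$, $\Lambda=1/\eta$ and fixed $K,\rho$, ZeroPred runs for $n=O(\sigma^2d^2/\mathbb E\|\theta\|^2)$ rounds in the original units. At this horizon, every policy has expected regret $O(\sigma d\sqrt n)$.

**Scope.** Our lower bounds concern identification under the least favorable policy. They are not regret bounds, and they do not show that a particular algorithm such as UCB behaves like ZeroPred. Theorem 4 uses Gaussian noise and a known prior variance.

## 6 Conclusion

We determined the signal-to-noise ratio needed to select among linear models from history-dependent data with a bounded condition number. For isotropic coefficients, the offline rate survives below condition number three and fails from three onward. It remains open where the data of standard optimistic algorithms fall between the offline rate and our lower bound.

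## References

- Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- D. Banerjee, A. Ghosh, S. Ray Chowdhury, and A. Gopalan. Exploration in linear bandits with rich action sets and its implications for inference. *AISTATS*, 2023.
- Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 2002.
- F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.
- R. Eldan, F. Koehler, and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probability Theory and Related Fields*, 2022.
- Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- P. Kassraie, N. Emmenegger, A. Krause, and A. Pacchiano. Anytime model selection in linear bandits. *NeurIPS*, 2023.
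- K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, and M. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266, 2021.
- T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 1982.
- T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.
- L. Lin, M. Ying, S. Ghosh, K. Khamaru, and C.-H. Zhang. Statistical limits of adaptive linear models: low-dimensional estimation and inference. *NeurIPS*, 2023.
- K. Lounici, M. Pontil, S. van de Geer, and A. Tsybakov. Oracle inequalities and optimal inference under group sparsity. *Annals of Statistics*, 2011.

---

# Appendix

We embed the rounds in continuous time. Set $x_s=x_{\lceil s\rceil}$ and $dY_s=x_s^\top\theta\,ds+dB_s$, where $B$ is a Brownian motion, so that $y_t=Y_t-Y_{t-1}$. Then $V_s=\int_0^s xx^\top$ and $S_s=\int_0^s x\,dY$ agree with their earlier definitions at integer times. The observation filtration is generated by $Y$ and the policy's seed.

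For a vector-valued function $a$, write $[a]=\|\int aa^\top ds\|_{\rm op}^{1/2}$. This is the operator norm of $\varphi\mapsto\int a\varphi\,ds$ on $L^2$, so it obeys the triangle inequality. We use the concentration bounds of Lemma 11 (Appendix D) throughout.

## A Analysis of ZeroPred

Consider the loop on one block, before the repair. At its end, $V$ has $d-1$ eigenvalues equal to $K$ and one further eigenvalue $\lambda\in[0,K]$. Let $P_0$ and $P_\rho$ be the laws of the loop's data under $\theta=0$ and $\theta\sim\mathcal N(0,\rho I_d)$. Put $\mathcal K=\mathrm{KL}(P_\rho\|P_0)$.

Define $w_t=(I+uV_t)^{-1}x_t$ and $\nu_t=u\,x_t^\top(I+uV_{t-1})^{-1}x_t$. Since $u\ge-1/(4K)$, we have $\|(I+uV_t)^{-1}\|\le4/3$ and $\nu_t\ge-1/3$. Because $x_t\perp g_{t-1}$, we have $(I+uV_t)g_{t-1}=S_{t-1}$. Hence
$$g_t=g_{t-1}+w_ty_t,\qquad V_tg_t=V_{t-1}g_{t-1}+V_tw_ty_t.\tag{4}$$

**Lemma 6 (The Last Eigenvalue).** *If $\Psi=\Psi(K,u)>0$ and $\eta$ is small enough, then*
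$$P_0(\lambda<1)\le2e^{-\ell},\qquad \ell=\frac{d\,u^2\Psi^2}{10^4K^4(1+K|u|)^2}.$$

*Proof.* We may assume $d\Psi\ge4K$, since otherwise $\ell<\log2$. By (4), at the end of the loop,
$$N:=(V-mI)g=\sum_t(V_t-mI)w_ty_t,\qquad N':=rg=\sum_t rw_ty_t .$$
Under $P_0$ these are Brownian integrals of predictable vectors. Let $Q$ and $Q'$ be their quadratic variation matrices.

**Step 1: the traces differ.** Let $\psi(v)=q(v)/(1+uv)^2$ and $F(v)=\int_0^v\psi$. Then
$$\operatorname{tr}Q'-\operatorname{tr}Q=\sum_tx_t^\top\psi(V_t)x_t,\qquad \operatorname{tr}F(V)=\sum_t\int_0^1x_t^\top\psi(V_{t-1}+sx_tx_t^\top)x_t\,ds .$$
The map $A\mapsto\psi(A)$ is uniformly continuous on $\{0\preceq A\preceq KI\}$, and $\sum_t\|x_t\|^2\le dK$. For small $\eta$, the two expressions thus differ by at most $K/9$ on every path.

Moreover, $\operatorname{tr}F(V)=(d-1)\Psi+F(\lambda)$ and $F(\lambda)\ge-\int_0^1|\psi|\ge-8K/9$. Therefore
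$$\operatorname{tr}Q'-\operatorname{tr}Q\ge(d-1)\Psi-K\ge\Delta:=d\Psi/4 .$$

**Step 2: the quadratic variations are bounded.** Since $\|w_t\|\le\frac43\|x_t\|$, both traces are at most $\bar A:=2K^3d$. By the Sherman–Morrison formula,
$$(I+uV_t)^{-1}V_t-(I+uV_{t-1})^{-1}V_{t-1}=(1+\nu_t)w_tw_t^\top .$$
Summing gives $\frac23\sum_tw_tw_t^\top\preceq\frac43KI$, so $[w]\le\sqrt{2K}$. We also have $[x]\le\sqrt K$ and $V_tw_t=(x_t-w_t)/u$. The triangle inequality yields $Q,Q'\preceq\beta I$, where $\beta=9K(1+K|u|)^2/u^2$.

**Step 3: concentration.** If $\lambda<1$, then $q(V)\preceq0$, and (3) gives $\|N'\|\le\|N\|$. Apply Lemma 11 with $\epsilon=\Delta/(4\bar A)\le1/4$ and $\zeta=2\beta\ell/\epsilon$. Outside an event of probability $2e^{-\ell}$, the inequality $\lambda<1$ implies
$$(1-\epsilon)(\operatorname{tr}Q'-\zeta)\le(1+\epsilon)(\operatorname{tr}Q+\zeta).$$
This gives $\Delta\le2\epsilon\bar A+2\zeta$, that is,
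$$\ell\ge\frac{\Delta^2}{32\beta\bar A}=\frac{d\,u^2\Psi^2}{9216\,K^4(1+K|u|)^2},$$
which contradicts the definition of $\ell$. ∎

**Lemma 7 (Information).** *Fix $d,K,u,\rho$ and let $\eta\to0$.*

*(a) If $u=\rho$, then $\mathcal K=O(\eta)$.*

*(b) If $0<\rho\le-u\le1/(4K)$, then $\mathcal K\le168K^4d\rho^2u^2+O(\eta)$.*

*Proof.* Write $f(z)=f(z;S,V)$, so that $\mathcal K=\mathbb E_\rho f(\rho)$. We have $x_t^\top g_{t-1}=S_{t-1}^\top w_t=0$ and $ux_t^\top w_t=\nu_t/(1+\nu_t)$. Together with (4) and the matrix determinant lemma, this gives
$$f(u)=\frac12\sum_t\Big(\frac{\nu_t}{1+\nu_t}\,y_t^2-\log(1+\nu_t)\Big).$$
Given $\theta$ and the past, $y_t^2$ has mean $1+(x_t^\top\theta)^2$. Each summand therefore has conditional mean $O(\nu_t^2+|\nu_t|(x_t^\top\theta)^2)$. Now $|\nu_t|\le\frac43|u|\|x_t\|^2=O(\eta)$, $\sum_t\|x_t\|^2\le dK$ and $\sum_t(x_t^\top\theta)^2\le K\|\theta\|^2$. Hence $\mathbb E_\rho f(u)=O(\eta)$, which proves (a).

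For (b), let $\Gamma(z)=\mathbb E_\rho[f(\rho)-f(z)]$ for $|z|\le1/(2K)$. By Jensen's inequality and Lemma 11,
$$-\Gamma(z)\le\log\mathbb E_\rho e^{f(z)-f(\rho)}=\log\mathbb E_0e^{f(z)}=0 .$$
Diagonalizing $V$ in (1) shows that $|f^{(4)}(z)|\le384K^3\|S\|^2+48K^4d$. Similar bounds on the lower derivatives justify differentiating under the expectation. Since $S=V\theta+\sum_tx_t\varepsilon_t$, we have $\mathbb E_\rho\|S\|^2\le2K^2\rho d+2Kd\le\frac52Kd$. Thus $|\Gamma^{(4)}|\le1008K^4d$.

Since $\Gamma\ge0$ and $\Gamma(\rho)=0$, Taylor's formula gives $\Gamma(z)=(z-\rho)^2H(z)$, where
$$H(z)=\int_0^1(1-s)\,\Gamma''(\rho+s(z-\rho))\,ds\ge0,\qquad |H''|\le84K^4d .$$
Bounding the second difference $H(0)-2H(u)+H(2u)$ and dropping $H(2u)\ge0$, we get
$$H(0)\le2H(u)+84K^4du^2 .$$
Here $H(0)=\mathcal K/\rho^2$. Since $|u-\rho|\ge2\rho$, we also have $H(u)\le\Gamma(u)/(4\rho^2)=(\mathcal K+O(\eta))/(4\rho^2)$. Rearranging proves (b). ∎

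**Lemma 8 (From One Block to $M$).** *Let $p$ be the success probability of any selector under ZeroPred, and let $p_0=1/M+P_0(\lambda<1)$. Then $p\le p_0+\sqrt{\mathcal K/2}$. If $p_0\le1.1/M$ and $\mathcal K\le\frac1{10}\log M$, then $p<0.74$.*

*Proof.* Modify the experiment so that rewards in the repair phase are pure noise. This changes nothing unless block $j^\star$ needs repair. Let $\mathcal E$ be the event that the selector is correct or block $j^\star$ needs repair. In the modified experiment, $\mathcal E$ has probability at least $p$.

Compare this with a reference experiment in which $j^\star$ is uniform and all rewards are pure noise. There, $\mathcal E$ has probability at most $p_0$. The two experiments differ only in the loop on block $j^\star$, so the divergence between their joint laws of $j^\star$ and the data is $\mathcal K$. Pinsker's inequality gives the first claim.

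If $p\ge0.74$ and $p_0\le1.1/M$, data processing bounds $\mathcal K$ below by the Bernoulli divergence $\mathrm{kl}(0.74\,\|\,1.1/M)$. This exceeds $0.076$ for $M=2$, and exceeds $0.74\log M-0.65$ for $M\ge3$. Both values exceed $\frac1{10}\log M$. ∎

The same proof applies to a fixed design with $V=I$. In that case $p_0=1/M$ and $\mathcal K=\frac d2(\rho-\log(1+\rho))\le d\rho^2/4$. Hence
$$\rho^2\le0.4\,(\log M)/d\quad\Longrightarrow\quad p<0.74\ \text{ under the fixed design.}\tag{5}$$

**Proof of Theorem 3.** Combine Lemmas 6, 7(a) and 8 with $u=\rho$, taking $\eta$ so small that $\sqrt{\mathcal K/2}\le e^{-\ell}$. ∎

## B Proof of the Anytime Guarantee

Fix two models, labeled $1$ and $2$, and restrict $x$, $S$ and $V$ to their $2d$ coordinates. Write $V=D+O$, where $D$ is block diagonal and $O$ is block off-diagonal. Let $\Pi_j$ be the projection onto block $j$, and put
$$J=\Pi_1-\Pi_2,\qquad R=(\rho^{-1}I+D)^{-1},\qquad G=JR=RJ .$$

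**Lemma 9 (Trace Inequality).** *On every path with $I\preceq V_T\preceq KI$,*
$$\int_0^Tx^\top G\,q(V)\,Gx\,ds\le2d\rho^2\,\Psi(K,\rho).$$

*Proof.* Extend the path by adding the rank-one terms of $KI-V_T$ one after another. Along the extension $q(V)\succeq0$, so the integral can only grow. We may therefore assume $V_T=KI$.

Since $J\dot VJ=\dot D-\dot O$, the integrand equals $\operatorname{tr}\big(Rq(V)R(\dot D-\dot O)\big)$. The block diagonal part of $q(V)$ is $q(D)-O^2$, and its off-diagonal part is $(K+1)O-DO-OD$. Use $RD=DR=I-R/\rho$ and put $k=K+1+2/\rho$. The integrand becomes
$$\operatorname{tr}(Rq(D)R\dot D)-\operatorname{tr}(RO^2R\dot D)+\operatorname{tr}((OR+RO)\dot O)-k\operatorname{tr}(ROR\dot O).$$

The first term is the derivative of $\operatorname{tr}\tilde F(D)$, where $\tilde F(v)=\int_0^vq(w)(\rho^{-1}+w)^{-2}dw$. Since $\dot R=-R\dot DR$, the next two terms add up to the derivative of $\operatorname{tr}(RO^2)$. For the last term,
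$$\operatorname{tr}(ROR\dot O)=\tfrac12\tfrac{d}{ds}\operatorname{tr}(RORO)+\operatorname{tr}(ROROR\,\dot D)\ge\tfrac12\tfrac d{ds}\operatorname{tr}(RORO),$$
because $ROROR\succeq0$ and $\dot D\succeq0$.

The matrix $O$ vanishes at both ends of the path. The integral is therefore at most $\operatorname{tr}\tilde F(KI)=2d\rho^2\Psi(K,\rho)$. ∎

**Proof of Theorem 4.** Let $\ell=d\rho^2\Psi^2/(216K^4)$ and $L_j=\exp f(\rho;S_j,V_{jj})$. Condition on $j^\star=1$. By a union bound over the competing models, it suffices to show that with probability at least $1-3e^{-\ell}$ we have $L_1>L_2$ at all times from $T$ onward.

**Step 1: disagreement separates the models.** Put
$$U_j=\rho\Pi_j,\qquad g_j=(I+VU_j)^{-1}S,\qquad w_j=(I+VU_j)^{-1}x .$$
The posterior mean under model $j$ is $\hat\theta_j=U_jg_j=\Pi_jRS$. Define
$$h=\hat\theta_1-\hat\theta_2,\qquad \delta=x^\top h,\qquad \mathcal I_s=\int_0^s\delta^2,\qquad dW_j=dY-x^\top\hat\theta_j\,ds .$$
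The innovation $W_1$ is a continuous martingale in the observation filtration with quadratic variation $s$, so it is a Brownian motion. Also, $dW_2=dW_1+\delta\,ds$.

From $dL_j=L_j\,x^\top\hat\theta_j\,dY$ we get $\log(L_1/L_2)=\int \delta\,dW_1+\mathcal I/2$. Thus $(L_2/L_1)^{1/2}e^{\mathcal I/8}$ is the stochastic exponential of $-\frac12\int \delta\,dW_1$. By Ville's inequality, it stays below $e^\ell$ forever with probability at least $1-e^{-\ell}$. Since $\mathcal I$ is nondecreasing, it remains to show that $\mathcal I_T\ge8\ell$ on $\{T<\infty\}$, outside an event of probability $2e^{-\ell}$.

**Step 2: two martingales.** Stop all processes when $\lambda_{\max}(V)$ first exceeds $K$. On $\{T<\infty\}$ this does not happen before $T$. Differentiation gives
$$dg_j=w_j\,dW_j,\qquad \tfrac d{ds}\big(V-V\Pi_jRV\big)=w_jw_j^\top,\qquad \tfrac d{ds}(\Pi_jR)=-(U_jw_j)(U_jw_j)^\top,$$
where the second identity uses $V-V\Pi_jRV=(I+VU_j)^{-1}V$. Hence $[w_j]\le\sqrt K$ and $[U_jw_j]\le\sqrt\rho$.

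From $VU_jg_j=S-g_j$ and $VU_jw_j=x-w_j$ we obtain
$$(V-mI)h=(I+mU_2)g_2-(I+mU_1)g_1,$$
$$(V-mI)Gx=(I+mU_2)w_2-(I+mU_1)w_1,\qquad Gx=U_1w_1-U_2w_2 .$$
Define $N=\int(V-mI)Gx\,dW_1$ and $N'=\int rGx\,dW_1$, with quadratic variations $Q$ and $Q'$. Both integrands have $[\,\cdot\,]\le2(\sqrt K+K\sqrt\rho)\le\sqrt\beta$, where $\beta=8K(1+K\rho)$. Thus $Q,Q'\preceq\beta I$. Furthermore,
$$(V-mI)h=N+\int(I+mU_2)w_2\,\delta\,ds,\qquad rh=N'-r\int U_2w_2\,\delta\,ds .$$
At time $T$ we have $\|(V-mI)h\|\le\|rh\|$. Since $m+r=K$, it follows that
$$\|N_T\|\le\|N'_T\|+(\sqrt K+K\sqrt\rho)\sqrt{\mathcal I_T}\le\|N'_T\|+\tfrac12\sqrt{\beta\mathcal I_T}.\tag{6}$$

**Step 3: the disagreement is large.** Lemma 9 and (3) give
$$\operatorname{tr}Q_T-\operatorname{tr}Q'_T\ge\Delta:=2d\rho^2|\Psi| .$$
Since $\|Gx\|^2=-\operatorname{tr}\dot R$ and $r\le K/2$,
$$\operatorname{tr}Q'_T=r^2\operatorname{tr}(R_0-R_T)\le\bar A:=\frac{dK^3\rho^2}{2(1+K\rho)} .$$
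Since $-q\le K$ on $[0,K]$, we have $|\Psi|\le K^2/(1+K\rho)$. Hence $\epsilon:=\Delta/(20\bar A)\le1/5$. Put $\zeta=2\beta\ell/\epsilon$.

Suppose $\mathcal I_T<8\ell$. Then (6) gives $\|N_T\|^2\le(1+\epsilon)(\|N_T'\|^2+\zeta)$. By Lemma 11, outside an event of probability $2e^{-\ell}$,
$$(1-\epsilon)(\operatorname{tr}Q_T-\zeta)\le(1+\epsilon)\big((1+\epsilon)(\operatorname{tr}Q'_T+\zeta)+\zeta\big).$$
For $\epsilon\le1/5$ we have $(1+\epsilon)^2/(1-\epsilon)\le1+4\epsilon$ and $(1+\epsilon)/(1-\epsilon)\le3/2$. Thus $\Delta\le4\epsilon\bar A+4.3\,\zeta$, that is,
$$\ell\ge\frac{\Delta^2}{215\,\beta\bar A}=\frac{d\rho^2\Psi^2}{215K^4}.$$
This contradicts the definition of $\ell$. ∎

## C Proofs of the Thresholds

**Lemma 10 (Properties of $\Psi$).**

*(a) The function $(1+\rho)^2\Psi(K,\rho)$ is strictly decreasing in $\rho\ge0$, and $\rho\Psi(K,\rho)\to-K$ as $\rho\to\infty$.*

*(b) We have $\Psi(3,u)\ge4.5|u|$ for $-1/12\le u<0$, and $\Psi(3,\rho)\le-\rho/15$ for $0<\rho\le1$.*

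*Proof.* (a) The ratio $(1+\rho)/(1+\rho v)$ increases in $\rho$ for $v<1$, where $q<0$. It decreases for $1<v<K$, where $q>0$. The measure $\rho(1+\rho v)^{-2}dv$ on $[0,K]$ converges weakly to a unit mass at $0$, and $q(0)=-K$.

(b) For $K=3$ we have $\int_0^3q=0$, so we may subtract $(1+u)^{-2}$ from the weight. The mean value theorem gives
$$\Psi(3,u)=-2u\int_0^3\frac{(v-1)^2(3-v)}{(1+u\xi_v)^3}\,dv$$
for some $\xi_v\in[0,3]$. Both claims follow from $\int_0^3(v-1)^2(3-v)\,dv=9/4$. ∎

By part (a), $\Psi(K,\cdot)$ is negative on $(0,\infty)$ when $K\le3$. When $K>3$ it changes sign exactly once, at $\rho^\star(K)$. Moreover, if $\rho_0>0$ and $\Psi(K,\rho_0)<0$, continuity gives
$$\inf_{\rho\ge\rho_0}\rho\,|\Psi(K,\rho)|>0.\tag{7}$$

**Proof of Theorem 2.** *Upper bounds.* By Theorem 4, it suffices that $d\rho^2\Psi^2\ge216K^4\log(12M)$ with $\Psi<0$.

- For $K<3$ and $\rho\le1$, Lemma 10(a) gives $|\Psi|\ge K^2(3-K)/24$. So $\rho\ge C_K\sqrt{\log M/d}$ suffices.
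- For $K=3$ and $\rho\le1$, Lemma 10(b) shows that $\rho\ge C(\log M/d)^{1/4}$ suffices.
- Since $\log M=o(d)$, the bound (7) covers all $\rho\ge1$ when $K\le3$. When $K>3$, it covers all $\rho\ge\rho_0$ for any fixed $\rho_0>\rho^\star(K)$.

*Lower bounds.* For $K<3$, use (5). For $K>3$, apply Theorem 3 at any fixed $\rho\in(0,\rho^\star(K))$.

For $K=3$, run ZeroPred with
$$u=-C_1(\log M/d)^{1/4},\qquad \rho=c_1(\log M/d)^{1/4}.$$
For large $d$ we have $u\ge-1/12$. By Lemmas 6 and 10(b), a large absolute constant $C_1$ ensures $P_0(\lambda<1)\le1/(10M)$. By Lemma 7(b), a small absolute constant $c_1\le C_1$ and a small $\eta$ then ensure $\mathcal K\le\frac1{10}\log M$. Lemma 8 shows that every selector errs with probability greater than $1/4$. ∎

**Proof of Theorem 5.** In this proof $\theta$ denotes the nonzero block, and $C_2,C_3$ are absolute constants.

*Upper bound.* Select the model with the largest score $\|S_j\|^2-\operatorname{tr}V_{jj}$. Write $S_j=V_{jj^\star}\theta+\xi_j$, where $\xi=\sum_tx_t\varepsilon_t$. Apply Lemma 11 with $\beta=3$, $\ell=\log(16M)$ and $\epsilon=\sqrt{\ell/d}\le1/2$. With probability at least $7/8$,
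$$\big|\|\xi_j\|^2-\operatorname{tr}V_{jj}\big|\le12\sqrt{d\ell}\quad\text{for all }j,$$
and hence $\|\xi_j\|\le3\sqrt d$. By Chebyshev's inequality, $|\theta^\top\xi_{j^\star}|\le5\|\theta\|$ with probability at least $7/8$.

Fix $j\ne j^\star$, and write $V_{j^\star j^\star}\theta=m\theta+a$ and $V_{jj^\star}\theta=a'$. Definition 1 gives $\|a\|^2+\|a'\|^2\le r^2\|\theta\|^2$. Since $\|m\theta+a\|^2+\|a\|^2\ge m^2\|\theta\|^2/2$, for $1\le K\le3$ we get
$$\|m\theta+a\|^2-\|a'\|^2\ge(m^2/2-r^2)\|\theta\|^2\ge\tfrac12\|\theta\|^2 .$$
The score of $j^\star$ therefore exceeds that of $j$ by at least
$$\tfrac12\|\theta\|^2-C_2(1+r\sqrt d)\|\theta\|-24\sqrt{d\ell}.$$
This is positive once $\|\theta\|^2\ge C_3(\sqrt{d\ell}+r^2d)$.

*Lower bound.* Under the Gaussian prior, $\|\theta\|^2\ge\rho d/2$ with probability at least $1-8/d$. Suppose a selector has worst-case error at most $1/4$ at level $\rho d/2$. For $d\ge600$, it then has average success probability at least $0.74$, even if we use a different admissible policy for each $(j^\star,\theta)$. Together with (5), this gives the term $\sqrt{d\log M}$.

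For the other term we may assume $r^2d\ge10^4$, since otherwise the first term dominates up to a constant. Set $\rho=r^2/10^4$. For each $(j^\star,\theta)$, define a policy in two stages.

In the first stage, run the loop of ZeroPred on every block, with $u=\rho$ and cap $m$ in place of $K$. Block $j$ ends with Gram matrix $mI-\gamma_jb_jb_j^\top$, where $\|b_j\|=1$ and $0\le\gamma_j\le m\le2$.

In the second stage, set $\vartheta_{j^\star}=\theta$. For $j\ne j^\star$, draw $\vartheta_j$ from the Gaussian posterior that block $j$ would have if it were active. Call block $j$ *good* if $4|b_j^\top\vartheta_j|\le r\|\vartheta_j\|$.

- In a good block, let $b_j^\perp$ be the component of $b_j$ orthogonal to $\vartheta_j$. Play along it until $\gamma_jb_j^\perp b_j^{\perp\top}$ has been added. These rewards are pure noise. The resulting Gram matrix is within $2\gamma_j\|b_j-b_j^\perp\|\le r$ of $mI$ in operator norm.
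- In any other block, play along $b_j$ until the Gram matrix equals $mI$.

Each such policy is admissible.

Let $\hat\theta$ and $\Sigma$ be the first-stage posterior mean and covariance of the active block. Since $\frac{\rho}{1+m\rho}I\preceq\Sigma\preceq\rho I$, we have $\mathbb E\|\hat\theta\|^2=\rho d-\mathbb E\operatorname{tr}\Sigma\le2d\rho^2$. Hence $\mathbb E(b_{j^\star}^\top\theta)^2\le2d\rho^2+\rho$. By Markov's inequality, the active block fails to be good with probability at most
$$\frac8d+\frac{32(2\rho+1/d)}{r^2}<0.02 .$$
Replacing all second-stage rewards by pure noise thus changes the success probability by less than $0.02$.

Now average over the prior. Given the first-stage data of block $j$, the vector $\vartheta_j$ has the same conditional law whether or not the block is active. After the replacement, the second stage is therefore the same random function of the first-stage data for every $j^\star$. By Lemma 7(a), the law of the first-stage data has divergence $O(\eta)$ from a law that does not depend on $j^\star$. The average success probability is thus at most $1/M+0.02+O(\sqrt\eta)$, which is below $0.74$ for small $\eta$. Hence $\mathrm{SNR}^{\rm wc}\ge\rho d/2=(K-1)^2d/(8\cdot10^4)$. ∎

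## D Time-Uniform Concentration

The following lemma is the method of mixtures (see Abbasi-Yadkori et al., 2011), used with both a real and an imaginary Gaussian mixture.

**Lemma 11 (Two-Sided Norm Bound).** *Let $N$ be a continuous vector-valued local martingale with $N_0=0$, whose quadratic variation satisfies $Q_s\preceq\beta I$ for all $s$. For every $z>-1/\beta$, the process $\exp f(z;N_s,Q_s)$ is a martingale with mean $1$.*

*Moreover, let $\epsilon\in(0,1)$, $\ell>0$ and $\zeta=2\beta\ell/\epsilon$. Each of the following holds for all $s$ with probability at least $1-e^{-\ell}$:*
$$\|N_s\|^2\le(1+\epsilon)(\operatorname{tr}Q_s+\zeta),\qquad \|N_s\|^2\ge(1-\epsilon)(\operatorname{tr}Q_s-\zeta).$$

*Proof.* For a fixed real vector $\xi$, both $\exp(\xi^\top N-\frac12\xi^\top Q\xi)$ and $\exp(i\xi^\top N+\frac12\xi^\top Q\xi)$ are martingales with mean $1$, because $Q$ is bounded. For $z\ge0$, average the first over $\xi\sim\mathcal N(0,zI)$. For $z<0$, average the second over $\xi\sim\mathcal N(0,|z|I)$; Fubini's theorem applies since $|z|\beta<1$. In both cases the average is $\exp f(z;N,Q)$.

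By Ville's inequality, $f(z;N_s,Q_s)<\ell$ for all $s$ with probability at least $1-e^{-\ell}$. Using $\log(1+v)\le v$,
$$2f(\epsilon/\beta;N,Q)\ge\frac\epsilon\beta\Big(\frac{\|N\|^2}{1+\epsilon}-\operatorname{tr}Q\Big),\qquad 2f(-\epsilon/\beta;N,Q)\ge\frac\epsilon\beta\Big(\operatorname{tr}Q-\frac{\|N\|^2}{1-\epsilon}\Big).$$
Rearranging gives the two bounds. ∎
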